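# The Price of Frozen Targets in Adversarial Imitation Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) is provably efficient with general function approximation, and the number of demonstrations it needs depends only on the reward class. That guarantee, however, concerns a min–max problem over the Q-functions of all $H$ steps, whereas implementations regress onto frozen targets. This paper determines the cost of the substitution. Let $n_{\mathcal Q}$ be the per-step log-covering number of the Q-value class. We show that an algorithm which trains $w$ consecutive steps at a time pays $\widetilde\Theta(H^2n_{\mathcal Q}/(w\varepsilon))$ demonstrations to reach imitation gap $\varepsilon$, for all $w$ from $1$ up to $H$ divided by a logarithm. The upper bound is attained by a new method, frozen-target AIL (FT-AIL), for arbitrary experts and with no new assumption. For $w=1$, its policy update is weighted least squares with a constant bonus on expert transitions. Previous regression-based guarantees paid for the Q-value class at rate $1/\varepsilon^2$. The lower bound is unconditional and allows arbitrary computation on any $w$ consecutive steps. It holds on instances that joint optimization solves without demonstrations.

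## 1 Introduction

In imitation learning (IL), an agent must match the return of an expert from demonstrations, without observing rewards. Adversarial imitation learning [9, 12, 22] alternates between fitting a reward that separates the expert from the learner and improving the policy under that reward. Its two main costs are the number $N$ of expert trajectories and the number $K$ of episodes of interaction.

Xu, Zhang, Chen, Sun and Yu [24] bounded both costs under general function approximation. Write $n_{\mathcal R}$ and $n_{\mathcal Q}$ for the per-step log-covering numbers of the reward and Q-value classes. Their algorithm, OPT-AIL, needs only $\widetilde O(H^2n_{\mathcal R}/\varepsilon^2)$ demonstrations. The Q-value class, which must describe the effects of the dynamics and can be much larger, is paid for entirely by interaction.

Their aim was a method that is both provable and practical, but the algorithm they analyze differs from the one they run. The first optimizes all $H$ Q-functions jointly, so that optimism at the initial state propagates forward in time. The second minimizes a temporal-difference loss against a delayed target, which cuts this propagation. This raises a basic question: **can any algorithm with frozen targets achieve the guarantee of OPT-AIL, and if not, what must it give up?**

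**Table 1.** Complexities for imitation gap $\varepsilon\le1$, without logarithmic factors. Here $d$ is the generalized eluder coefficient. For Hy-Q, $d$ is the bilinear rank, $C_{\rm tr}\ge1$ bounds a transfer coefficient, and samples are counted per step.

| Method | Access to $\mathcal Q$ | Expert samples | Interactions |
|---|---|---|---|
| OPT-AIL [24] | min–max over all $H$ steps | $\frac{H^2n_{\mathcal R}}{\varepsilon^2}$ | $\frac{H^4d(n_{\mathcal Q}+n_{\mathcal R})}{\varepsilon^2}$ |
| Hy-Q [21], rewards observed | regression | $\frac{C_{\rm tr}^2H^4d\log\lvert\mathcal Q\rvert}{\varepsilon^2}$ | $\frac{C_{\rm tr}^2H^4d\log\lvert\mathcal Q\rvert}{\varepsilon^2}$ |
| **FT-AIL**, $w=1$ | regression | $\frac{H^2n_{\mathcal R}}{\varepsilon^2}+\frac{H^2n_{\mathcal Q}}{\varepsilon}$ | $\frac{H^3d(n_{\mathcal Q}+n_{\mathcal R})}{\varepsilon^2}$ |
| **FT-AIL** | min–max over $w$ steps | $\frac{H^2n_{\mathcal R}}{\varepsilon^2}+\frac{H^2n_{\mathcal Q}}{w\varepsilon}$ | $\frac{H^3d(n_{\mathcal Q}+n_{\mathcal R})}{\varepsilon^2}$ |
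| **Lower bound** | any procedure on $w$ steps | $\frac{H^2n_{\mathcal Q}}{w\varepsilon}$ | any polynomial |

**Contribution.** We answer the question with bounds that match, up to logarithms, in $H$, $n_{\mathcal Q}$, $\varepsilon$ and the number $w$ of jointly trained steps.

First, we introduce FT-AIL. Under the assumptions of [24], it achieves the guarantee of OPT-AIL with $\widetilde O(H^2n_{\mathcal Q}/(w\varepsilon))$ further demonstrations (Theorem 1). This term has rate $1/\varepsilon$ even when the expert is stochastic, suboptimal and history-dependent. For $w=1$, the Q-functions are trained by least squares alone.

Second, we prove that the further demonstrations are necessary (Theorem 2). No choice of loss, regularizer, exploration bonus or ensemble avoids them, as long as the Q-value class is examined $w$ consecutive steps at a time. Demonstrations and joint optimization are therefore exchangeable resources: with a known reward, the optimal tradeoff is $Nw=\widetilde\Theta(H^2n_{\mathcal Q}/\varepsilon)$.

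## 2 Related Works

**Adversarial Imitation Learning.** We take the setting, the reward update and the error decomposition from [24]. Later work gives second-order bounds for a model-based method [13], and fast rates for a regularized gap using exploration bonuses [26]. Rates of $1/\varepsilon$ with general classes are known for behavioral cloning of a realizable deterministic expert [6], and for optimal demonstrators in contextual bandits [11]. These works do not quantify what a restricted optimizer costs in demonstrations.

**Hybrid Reinforcement Learning.** The closest upper bound is that of Hy-Q [21], which showed that offline data can make regression sufficient for reinforcement learning (RL). HyPE [19] brought this idea to AIL. Their analyses control the squared Bellman error on the offline data and then take a square root, which gives the rate $1/\varepsilon^2$. Section 4.2 shows that ordinary regression cannot avoid this rate.

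Several parts of our update have precedents. SQIL [18] gives demonstrations a constant reward, DQfD [8] uses multi-step returns, and ATAC [4] raises the relative value of logged actions. The implementation in [24] applies an optimism term to both replay and expert states, without analysis. Our proof cancels the online Bellman error as in [15], and absorbs fluctuations into a quadratic term as in [14].

**Computational Limits of Reinforcement Learning.** General algorithms under Bellman completeness use global optimism [10, 15]. Stepwise bonuses suffice under stronger closure assumptions [23, 26]. Dann et al. [5] showed that one globally optimistic algorithm is not oracle-efficient.

The closest lower bound is due to Golowich, Moitra and Rohatgi [7]. Under a cryptographic assumption, they show that a regression oracle does not suffice for RL in block MDPs; see also [20]. That result does not involve demonstrations. Our construction borrows their idea of making open-loop action sequences useless. It also spreads rare difficulties over the horizon, as in [17].

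## 3 Preliminaries

**Markov Decision Process.** An episodic MDP has finite sets $\mathcal S$ and $\mathcal A$ of arbitrary size, horizon $H$, initial state $s_1$, unknown transitions $P_h$, and rewards $r^{\rm true}_h:\mathcal S\times\mathcal A\to[0,1]$. We write $V^\pi_r$ for the expected return of $\pi$ under $r$, and $V^\pi$ when $r=r^{\rm true}$. For a function $f$ on $\mathcal S\times\mathcal A$, set
$$V_f(s)=\max_af(s,a),\qquad(\mathcal T^r_hf)(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}V_f(s').$$
Greedy policies break ties in favor of the first action in a fixed order. The letter $C$ denotes absolute constants, whose value may change between lines.

**Imitation Learning.** The learner receives a dataset $\mathcal D^{\rm E}$ of $N$ independent trajectories from an arbitrary policy $\pi^{\rm E}$. It may also run episodes in the MDP, without seeing rewards. The imitation gap of its output $\pi$ is $V^{\pi^{\rm E}}-V^\pi$.

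**General Function Approximation.** The learner has a class $\mathcal R=\prod_h\mathcal R_h$ of $[0,1]$-valued rewards and a class $\mathcal Q=\prod_h\mathcal Q_h$ of $[0,H]$-valued functions, with $\mathcal Q_{H+1}=\{0\}$. The covering number $\mathcal N_\rho(\mathcal F)$ is the least size of a subset of $\mathcal F$ that approximates every member within $\rho$ in the supremum norm. The following assumptions are those of [24].

**Assumption 1 (Realizability of $\mathcal R$).** $r^{\rm true}\in\mathcal R$.

**Assumption 2 (Bellman completeness of $\mathcal Q$).** $\mathcal T^r_h\mathcal Q_{h+1}\subseteq\mathcal Q_h$ for all $r\in\mathcal R$ and $h\in[H]$.

Realizability of the optimal Q-functions, also assumed in [24], follows by backward induction.

**Assumption 3 (Low generalized eluder coefficient [24, 25]).** For $\varepsilon'>0$, the number $d=d_{\rm GEC}(\varepsilon')$ has the following property. Take any $r^1,\dots,r^K\in\mathcal R$ and $Q^1,\dots,Q^K\in\mathcal Q$. Let $\pi^k$ be greedy for $Q^k$, and put
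$$e^k_h=Q^k_h-\mathcal T^{r^k}_hQ^k_{h+1},\qquad S_{k,h}=\sum_{k'<k}\mathbb E_{\pi^{k'}}\big[e^k_h(s_h,a_h)^2\big].$$
Then, for every $\mu>0$,
$$\sum_{k=1}^K\Big(V_{Q^k_1}(s_1)-V^{\pi^k}_{r^k}\Big)\le\frac\mu2\sum_{k,h}S_{k,h}+\frac d{2\mu}+\sqrt{dHK}+\varepsilon'HK.$$

## 4 Frozen-Target Adversarial Imitation Learning

Section 4.1 presents FT-AIL and its guarantee. Section 4.2 describes the case $w=1$, where regression is enough.

### 4.1 Theoretical Analysis of FT-AIL

The algorithm produces rewards $r^k$ and policies $\pi^k$, and outputs the uniform mixture $\bar\pi$ of the policies. Adding and subtracting terms gives
$$V^{\pi^{\rm E}}-V^{\bar\pi}=\underbrace{\frac1K\sum_k\Big(V^{\pi^{\rm E}}-V^{\pi^k}-V^{\pi^{\rm E}}_{r^k}+V^{\pi^k}_{r^k}\Big)}_{\text{reward error}}+\underbrace{\frac1K\sum_k\Big(V^{\pi^{\rm E}}_{r^k}-V^{\pi^k}_{r^k}\Big)}_{\text{policy error}}.\tag{1}$$

> **Algorithm 1: FT-AIL**
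>
> **Input:** window length $w\in[H]$ and coefficient $\lambda>0$.
>
> Partition $[H]$ into $B=\lceil H/w\rceil$ intervals of length at most $w$, called windows. For $k=1,\dots,K$:
> 1. Obtain $r^k\in\mathcal R$ from an online learner that has seen the losses $\mathcal L^1,\dots,\mathcal L^{k-1}$.
> 2. For each window $I$, from last to first, choose $(Q^k_h)_{h\in I}\in\prod_{h\in I}\mathcal Q_h$ to minimize (2) within error $\varepsilon^Q_{\rm opt}$.
> 3. Run the greedy policy $\pi^k$ of $Q^k$ and store its trajectory $\tau^k$.
>
> **Output:** the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

**Reward Update via Online Optimization.** Write $r(\tau)$ for the return of a trajectory. The loss is $\mathcal L^k(r)=r(\tau^k)-\frac1N\sum_{\tau\in\mathcal D^{\rm E}}r(\tau)$. As in [24], the guarantee is stated in terms of the average regret
$$\varepsilon^r_{\rm opt}=\frac1K\sup_{r\in\mathcal R}\sum_k\big(\mathcal L^k(r^k)-\mathcal L^k(r)\big).$$
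Since $\pi^k$ is computed from $r^k$, the regret bound must hold for losses that depend on the current iterate. Deterministic online convex optimization provides this when $\mathcal R$ is convex. For example, playing the exponentially weighted mean of a $\rho$-cover of each $\mathcal R_h$ gives $\varepsilon^r_{\rm opt}\le CH(\sqrt{n_{\mathcal R}/K}+\rho)$.

**Policy Update via Shifted Expert Targets.** For $f\in\mathcal Q_h$ and $f'\in\mathcal Q_{h+1}$, the usual estimate of the squared Bellman error [2, 10] is
$$\mathrm{BE}^k_h(f,f')=\mathcal E^k_h(f,f')-\inf_{f''\in\mathcal Q_h}\mathcal E^k_h(f'',f'),$$
where
$$\mathcal E^k_h(f,f')=\sum_{i<k}\big(f(s^i_h,a^i_h)-r^k_h(s^i_h,a^i_h)-V_{f'}(s^i_{h+1})\big)^2.$$
When the window $I=[t,t']$ is trained, the function $Q_{t'+1}=Q^k_{t'+1}$ is already frozen. It gives each demonstration the target
$$Y^k_I(\tau)=\sum_{h\in I}r^k_h(s_h,a_h)+V_{Q^k_{t'+1}}(s_{t'+1}).$$
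The objective for the window is
$$\sum_{h\in I}\mathrm{BE}^k_h(Q_h,Q_{h+1})+\frac{\lambda}{2HN}\sum_{\tau\in\mathcal D^{\rm E}}\big(Q_t(s_t,a_t)-Y^k_I(\tau)-H\big)^2.\tag{2}$$

The shift by $H$ is the main idea. Matching the expert does not require estimating its value accurately. It is enough not to underestimate that value, because overestimates are corrected by interaction. Expanding the last square in (2) gives a linear term that raises $Q_t$ on the demonstrations, and a quadratic term. The quadratic term absorbs the sampling error of the linear one. Each window then underestimates by order $1/N$ rather than $1/\sqrt N$.

**Theoretical Guarantee of FT-AIL.** Set
$$\rho=\frac1{N+K},\quad n_{\mathcal Q}=\max_h\log\mathcal N_\rho(\mathcal Q_h),\quad n_{\mathcal R}=\max_h\log\mathcal N_\rho(\mathcal R_h),\quad\iota=\log\frac{8HK}\delta.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\varepsilon,\delta\in(0,1]$ and $d=\max\{1,d_{\rm GEC}(\varepsilon/H)\}$. Run Algorithm 1 with $\lambda=\sqrt{KH^3(n_{\mathcal Q}+n_{\mathcal R}+\iota)/d}$. If*
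$$N\ge C\left(\frac{H^2(n_{\mathcal R}+\iota)}{\varepsilon^2}+\frac{H^2(n_{\mathcal Q}+\iota)}{w\varepsilon}\right),\qquad K\ge C\,\frac{H^3d\,(n_{\mathcal Q}+n_{\mathcal R}+\iota)}{\varepsilon^2},$$
*then, with probability at least $1-\delta$,*
$$V^{\pi^{\rm E}}-V^{\bar\pi}\le2\varepsilon+\varepsilon^r_{\rm opt}+B\varepsilon^Q_{\rm opt}/\lambda.$$
*If $\mathcal R=\{r^{\rm true}\}$, the first term in the condition on $N$ can be dropped.*

The proof is in Appendix A.1. It remains valid when $d$, $n_{\mathcal Q}$ and $n_{\mathcal R}$ are replaced by upper bounds.

Once $\varepsilon\lesssim wn_{\mathcal R}/n_{\mathcal Q}$, FT-AIL has the same expert sample complexity as OPT-AIL. The interaction bound is also smaller by a factor $H$. That saving comes from a stepwise union bound, which applies to OPT-AIL as well.

### 4.2 Regression Implementation of FT-AIL

For $w=1$, the infimum in $\mathrm{BE}^k_h$ is constant during the minimization. Objective (2) is then weighted least squares over $\mathcal Q_h$:

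- A replay transition has label $r^k_h(s,a)+V_{Q^k_{h+1}}(s')$ and weight $1$.
- An expert transition has label $r^k_h(s,a)+V_{Q^k_{h+1}}(s')+H$ and weight $\lambda/(2HN)$.

The policy updates consist of $KH$ such regressions.

The bonus cannot be removed. Let $N$ be odd and $\theta=1/(8\sqrt N)$. At $s_1$, one action wins with probability $1/2$, and the expert's action wins with probability $1/2+\theta$. Winning pays $1$ at each remaining step. Let $\mathcal Q_1$ contain two functions, which value the expert's action at $(H-1)(1/2\pm\theta)$ and are otherwise correct. Let the later classes contain only the true values.

By Pinsker's inequality, most demonstrations lose with probability at least $1/4$. Regression without the bonus then selects the lower function and never tries the expert's action. The gap stays at $(H-1)/(8\sqrt N)$ for every $K$.

## 5 Optimality of FT-AIL

### 5.1 Local Algorithms

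We want a lower bound that does not depend on the choice of objective. We therefore restrict only how many steps of $\mathcal Q$ can be examined together.

**Definition 1 (Local algorithm).** A *$w$-local algorithm with budget $T$* is given $\mathcal S$, $\mathcal A$, $H$, $\mathcal R$ and $\mathcal D^{\rm E}$, and accesses $\mathcal Q$ only through queries. A query names an interval $W$ of at most $w$ steps and asks an arbitrary yes/no question about $(\mathcal Q_h)_{h\in W}$. The algorithm runs at most $T$ training episodes and then one evaluation episode. It makes at most $T$ queries in total, at any time, including within episodes. Its value is the expected return of the evaluation episode.

Questions may depend on all data, all earlier answers and random coins. Computation is unrestricted, and a longer answer is obtained one bit at a time. Thus the model includes exact regression, regularized and min–max objectives, confidence widths, and posterior sampling within a window, all with finite-precision outputs.

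Algorithm 1 fits this model. Minimize (2) over fixed $\rho$-covers of the classes, ask for the indices of the minimizers, and ask for the frozen targets to precision $\rho$. This adds $O(wH+\lambda\rho)$ to $\varepsilon^Q_{\rm opt}$, which only changes the constant in Theorem 1. Including the queries for greedy actions, the budget is polynomial in $K$, $N$, $H$, $n_{\mathcal Q}$ and $\log|\mathcal A|$. In the same way, OPT-AIL is $H$-local.

### 5.2 Lower Bound on Expert Sample Complexity

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $N,T,w,H,n$ be positive integers, put $\ell=\lceil8\log_2(8(T+1))\rceil$, and suppose $H\ge8w\ell$ and $n\ge\max\{\ell,n_0\}$. There is a family of two-action instances, with a common state space and a common class $\mathcal R=\{r^{\rm true}\}$, such that:*

*(i) Each instance has a deterministic optimal expert and satisfies Assumptions 1–3. For all $\rho>0$, $\varepsilon'\in(0,1]$ and $K$,*
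$$\log\mathcal N_\rho(\mathcal Q_h)\le n+2\log(1+H/\rho),\qquad d_{\rm GEC}(\varepsilon')\le C\big(H^3+H^2\log(1/\varepsilon')\big).$$

*(ii) Every $w$-local algorithm with budget $T$ and $N$ demonstrations has, on some instance, expected imitation gap at least*
$$c\,\min\left\{H,\ \frac{H^2n}{w\,\ell^2N}\right\}.$$

The proof is in Appendix A.4. The instance contains about $H/(w\ell)$ combination locks, each entered with probability about $n/(\ell N)$. A lock has $\ell$ gates, placed $w$ steps apart. The class at each gate offers exponentially many candidate keys, and exactly one candidate is offered at every gate. Joint optimization can find this candidate. A local algorithm sees one gate at a time, so it faces a set disjointness problem.

The main difficulty is that demonstrations do reveal information about the key. We show that each demonstration entering a lock reduces the cost of the communication problem by at most a factor $2^{\ell+1}$. About $n/\ell$ of them are therefore needed in each lock.

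**Corollary 1.** *Let $T=\lceil Hn/\varepsilon\rceil^a$ for a sufficiently large constant integer $a$. Assume the conditions of Theorem 2 on $H$ and $n$, and let $\varepsilon\le\min\{1,cH/2\}$. Consider all two-action instances with a known reward that satisfy Assumptions 1–3 and the bounds in (i). The least $N$ for which some $w$-local algorithm with budget $T$ has expected gap at most $\varepsilon$ on all of them is*
$$\widetilde\Theta\left(\frac{H^2n}{w\,\varepsilon}\right).$$

The lower bound is Theorem 2. The upper bound is Theorem 1 with accuracy $\varepsilon/4$ and $\delta=\varepsilon/(2H)$. On the same instances, OPT-AIL succeeds with a polynomial budget and no demonstrations, since its policy update does not use them [24, Lemma 3]. The entire cost is thus due to locality.

## 6 Conclusions

Training $w$ steps at a time costs $\widetilde\Theta(H^2n_{\mathcal Q}/(w\varepsilon))$ demonstrations. In the worst case, an expert sample complexity that is independent of the Q-value class requires joint optimization over $\widetilde\Omega(H)$ steps. Yet the cost of giving this up is of lower order in $\varepsilon$, and at $w=1$ it is attained by least squares with a constant bonus.

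The results have limits. We do not claim that the reward term or the interaction bound is optimal. The lower bound concerns product classes and consecutive steps, so it does not cover parameter sharing or objectives that jointly train distant steps. Its state space is doubly exponential in $n$. Finally, FT-AIL has not been evaluated empirically.

## A Omitted Proof

### A.1 Proof of Theorem 1

We bound the two terms of (1) separately. The following lemmas are proved in Appendices A.2 and A.3.

**Lemma 1 (Reward error).** *With probability at least $1-\delta/3$, the reward error is at most*
$$\varepsilon^r_{\rm opt}+CH\sqrt{(n_{\mathcal R}+\iota)/N}+CH\sqrt{\iota/K}.$$

**Lemma 2 (Policy error).** *With probability at least $1-2\delta/3$, the policy error is at most*
$$\frac{CH^2}{N}\Big(\frac{n_{\mathcal Q}+\iota}w+n_{\mathcal R}\Big)+\frac{CH^3(n_{\mathcal Q}+n_{\mathcal R}+\iota)+B\varepsilon^Q_{\rm opt}}\lambda+\frac{\lambda d}{2K}+\sqrt{\frac{dH}K}+\varepsilon.$$

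Add the two bounds and substitute $\lambda$. With probability at least $1-\delta$, the gap exceeds $\varepsilon+\varepsilon^r_{\rm opt}+B\varepsilon^Q_{\rm opt}/\lambda$ by at most
$$C\left(H\sqrt{\frac{n_{\mathcal R}+\iota}N}+\frac{H^2n_{\mathcal R}}N+\frac{H^2(n_{\mathcal Q}+\iota)}{wN}+\sqrt{\frac{H^3d(n_{\mathcal Q}+n_{\mathcal R}+\iota)}K}\right).$$
Since $\varepsilon\le1$, the conditions on $N$ and $K$ make this at most $\varepsilon$. If $\mathcal R$ is a singleton, then the reward error and $n_{\mathcal R}$ are both zero, so the first two terms are absent. ∎

### A.2 Proof of Lemma 1

Apply Hoeffding's inequality at each step $h$ to a $\rho$-cover of $\mathcal R_h$, and use $\rho\le1/N$. With probability at least $1-\delta/6$,
$$\sup_{r\in\mathcal R}\Big|\frac1N\sum_{\tau\in\mathcal D^{\rm E}}r(\tau)-V^{\pi^{\rm E}}_r\Big|\le CH\sqrt{\frac{n_{\mathcal R}+\iota}N}.$$
Both $r^k$ and $\pi^k$ are fixed before $\tau^k$ is drawn. Hence
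$$V^{\pi^k}_{r^k}-V^{\pi^k}-\big(r^k(\tau^k)-r^{\rm true}(\tau^k)\big)$$
is a martingale difference bounded by $2H$. By the Azuma–Hoeffding inequality, its average over $k$ is at most $CH\sqrt{\iota/K}$ with probability at least $1-\delta/6$.

Up to these deviations, the reward error equals $\frac1K\sum_k(\mathcal L^k(r^k)-\mathcal L^k(r^{\rm true}))$. This is at most $\varepsilon^r_{\rm opt}$ by Assumption 1. ∎

### A.3 Proof of Lemma 2

We need one estimate for each source of data. For a large enough $C$, put
$$\beta=CH^2(n_{\mathcal Q}+n_{\mathcal R}+\iota),\qquad\gamma=CH^2(n_{\mathcal Q}+wn_{\mathcal R}+\iota)/N.$$
Expectations below are over a fresh trajectory, with all functions held fixed.

**Lemma 3 (Replay data).** *With probability at least $1-\delta/3$, for all $k$, $h$, $f\in\mathcal Q_h$ and $f'\in\mathcal Q_{h+1}$,*
$$\mathrm{BE}^k_h(f,f')\ge\frac12\sum_{i<k}\mathbb E_{\pi^i}\big[(f-\mathcal T^{r^k}_hf')^2\big]-\beta,\qquad\mathrm{BE}^k_h(\mathcal T^{r^k}_hf',f')\le\beta.$$

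*Proof.* Fix $k,h,f,f'$ and $r_h\in\mathcal R_h$, and let $g=\mathcal T^r_hf'\in\mathcal Q_h$. On $\tau^i$, let $y=r_h(s_h,a_h)+V_{f'}(s_{h+1})$ and
$$\Delta_i=(f-y)^2-(g-y)^2=(f-g)(f+g-2y).$$
The two factors are bounded in absolute value by $H$ and $4H$. The conditional mean of $\Delta_i$ is $\mathbb E_{\pi^i}[(f-g)^2]$. Lemma 8 and a union bound give
$$\sum_{i<k}\Delta_i\ge\frac12\sum_{i<k}\mathbb E_{\pi^i}[(f-g)^2]-\beta\tag{3}$$
for all $k,h$ and all $(f,f',r_h)$ in the $\rho$-covers. Moving these three functions by $\rho$ changes each summand by $O(H\rho)$, and $K\rho\le1$. After enlarging $C$, (3) therefore holds on the full classes, and in particular for $r_h=r^k_h$.

The left side of (3) is then $\mathcal E^k_h(f,f')-\mathcal E^k_h(g,f')$. It is at most $\mathrm{BE}^k_h(f,f')$ because $g\in\mathcal Q_h$, which proves the first claim. It is at least $-\beta$ for every $f$, which proves the second. ∎

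**Lemma 4 (Expert data).** *Take a window $I=[t,t']$, a reward $r\in\mathcal R$ and $f'\in\mathcal Q_{t'+1}$. Define $g_{t'+1}=f'$ and $g_h=\mathcal T^r_hg_{h+1}$ for $h\in I$, and let*
$$Y=\sum_{h\in I}r_h(s_h,a_h)+V_{f'}(s_{t'+1}),\qquad D(f)=\frac1N\sum_{\tau\in\mathcal D^{\rm E}}\big(f(s_t,a_t)-Y-H\big)^2.$$
*With probability at least $1-\delta/3$, for all such $I,r,f'$ and all $f\in\mathcal Q_t$,*
$$D(f)-D(g_t)\ge2H\,\mathbb E_{\pi^{\rm E}}[Y-f(s_t,a_t)]-2\gamma.$$

*Proof.* All expectations are under $\pi^{\rm E}$. Let $\bar Y=\mathbb E[Y\mid s_t,a_t]$. By dynamic programming, $g_t(s_t,a_t)$ is the largest conditional mean of $Y$ that any continuation policy can achieve. Also $g_t\in\mathcal Q_t$ by Assumption 2. Thus, almost surely,
$$0\le\bar Y\le g_t\le H.\tag{4}$$
Put $u_f=f-\bar Y$ and
$$\Delta_f=(f-Y-H)^2-(\bar Y-Y-H)^2=u_f\,(f+\bar Y-2Y-2H).$$
Since $0\le Y\le2H$, the two factors are bounded in absolute value by $H$ and $6H$. Conditioning on $(s_t,a_t)$ gives
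$$\mathbb E\Delta_f=\mathbb Eu_f^2-2H\,\mathbb Eu_f.$$

Apply Lemma 8 with a union bound over the windows and over $\rho$-covers for $f$, $f'$ and $(r_h)_{h\in I}$. Writing $\widehat{\mathbb E}$ for the average over $\mathcal D^{\rm E}$, we obtain
$$\big|\widehat{\mathbb E}\Delta_f-\mathbb E\Delta_f\big|\le\tfrac12\mathbb Eu_f^2+\gamma.\tag{5}$$
Moving each function by $\rho$ changes $Y$ and $\bar Y$ by at most $2H\rho$. It therefore changes both sides of (5) by $O(H^2/N)$. After enlarging $C$, (5) holds on the full classes.

For any $f$, (5) gives $\widehat{\mathbb E}\Delta_f\ge-2H\,\mathbb Eu_f-\gamma$. For $g_t$, (4) gives $0\le u_{g_t}\le H$, so
$$\widehat{\mathbb E}\Delta_{g_t}\le\tfrac32\mathbb Eu_{g_t}^2-2H\,\mathbb Eu_{g_t}+\gamma\le\gamma.$$
Subtract these two bounds and use $-\mathbb Eu_f=\mathbb E[Y-f]$. ∎

We now prove Lemma 2 on the intersection of these events. Fix $k$ and a window $I=[t,t']$. Let $(g_h)_{h\in I}$ be the backups from Lemma 4 with $r=r^k$ and $f'=Q^k_{t'+1}$. They are feasible in (2), so the objective at $Q^k$ exceeds the objective at $g$ by at most $\varepsilon^Q_{\rm opt}$. Lemmas 3 and 4 bound the same difference from below:
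$$\frac12\sum_{h\in I}S_{k,h}-2|I|\beta+\lambda\,\mathbb E_{\pi^{\rm E}}\big[Y^k_I-Q^k_t(s_t,a_t)\big]-\frac{\lambda\gamma}H\le\varepsilon^Q_{\rm opt}.\tag{6}$$

Since $Q^k_t(s_t,a_t)\le V_{Q^k_t}(s_t)$, the expectations telescope over the windows:
$$\sum_I\mathbb E_{\pi^{\rm E}}\big[Y^k_I-Q^k_t(s_t,a_t)\big]\ge V^{\pi^{\rm E}}_{r^k}-V_{Q^k_1}(s_1).$$
Summing (6) and using $B\le2H/w$ gives
$$V^{\pi^{\rm E}}_{r^k}-V_{Q^k_1}(s_1)\le\frac{2\gamma}w+\frac{2H\beta+B\varepsilon^Q_{\rm opt}}\lambda-\frac1{2\lambda}\sum_hS_{k,h}.$$
Sum over $k$ and add the inequality of Assumption 3 with $\mu=1/\lambda$ and $\varepsilon'=\varepsilon/H$. The terms $S_{k,h}$ cancel. Dividing by $K$ proves the lemma. ∎

### A.4 Proof of Theorem 2

**Parameters.** Let
$$M=2^n,\quad H_0=\lfloor H/2\rfloor,\quad L=(\ell-1)w+2,\quad J=\Big\lfloor\frac H{4L}\Big\rfloor,\quad p=\min\Big\{\frac1J,\frac n{32(\ell+1)N}\Big\}.$$
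Since $L\le2w\ell\le H/4$, we have $J\ge\max\{1,H/(16w\ell)\}$. Also set $m=\lceil2n/\ell\rceil$ and $U=4\cdot8^mH^2(N+m(T+1))^2$.

Lock $j\in[J]$ occupies the $L$ steps starting at $t_j=2+(j-1)L$. Its *gates* are the steps $t_j+(g-1)w$ for $g\in[\ell]$. Its last step, which follows the last gate, is its *exit*. All locks end by step $1+H/4\le H-H_0$. An interval of at most $w$ steps contains at most one gate of each lock.

Call a list $(X_1,\dots,X_\ell)$ of subsets of $[M]$ *uniquely intersecting* if one element belongs to all of them and every other element belongs to at most one. An instance is specified by the following data for each lock $j$:

- a uniquely intersecting list $(X_{j,g})_{g\in[\ell]}$, with common element $i^\star_j$;
- a table $F_{j,g}:[U]\to\{0,1\}^M$ for each gate $g$.

**States and rewards.** The actions are $0$ and $1$, in this order. The states are $\mathsf{idle}$, $\mathsf{win}$, $\mathsf{lose}$, and the triples $(z,x,y)\in\{0,1\}^M\times[U]\times\{0,1\}^M$. The initial state is $\mathsf{idle}$, and $\mathsf{win}$ and $\mathsf{lose}$ are absorbing. The reward is $1$ at $\mathsf{win}$ during the last $H_0$ steps, and $0$ otherwise.

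**Transitions.** Whenever the next state is a triple, its *tag* $x$ and its *mask* $y$ are drawn uniformly and independently of everything else.

- From $\mathsf{idle}$ at step $t_j-1$, the process enters lock $j$ with probability $p/(1-(j-1)p)$, with $z$ uniform. In all other cases it stays at $\mathsf{idle}$. Thus an episode enters at most one lock, and enters each with probability $p$, regardless of the actions.
- At gate $g$ of lock $j$, define the key $\kappa=y\oplus F_{j,g}(x)$. For $i\in X_{j,g}$, the next state has $z'_i=z_i\mathbf 1\{a=\kappa_i\}$. For $i\notin X_{j,g}$, it has $z'_i=z_i\xi_i$, where the $\xi_i$ are fresh independent fair bits.
- At the exit, a triple moves to $\mathsf{win}$ if $z_{i^\star_j}=1$, and to $\mathsf{lose}$ otherwise.
- At the other steps of a lock, $z$ is copied. At steps outside the locks, triples are unreachable and move to $\mathsf{lose}$.

**Expert.** The expert plays $\kappa_{i^\star_j}$ on triples at the gates of lock $j$, and $0$ elsewhere. It wins exactly when $z_{i^\star_j}=1$ on entry. No policy can win otherwise. The expert is therefore optimal, with value $JpH_0/2$.

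**Q-value class.** On triples, define
$$Z_{h,i}(s,a)=\begin{cases}z_i\mathbf 1\{a=\kappa_i\}&\text{if $h$ is gate $g$ of lock $j$ and }i\in X_{j,g},\\z_i&\text{otherwise.}\end{cases}$$
The class $\mathcal Q_h$ has parameters $i\in[M]$ and $b,\sigma\in[0,H_0]$. The corresponding function equals $\sigma Z_{h,i}$ on triples, $b$ at $\mathsf{idle}$, $0$ at $\mathsf{lose}$, and $\min\{H_0,H-h+1\}$ at $\mathsf{win}$.

At gate $g$ of lock $j$, this class depends only on $X_{j,g}$ and on the coordinates of $F_{j,g}$ indexed by $X_{j,g}$. At steps that are not gates, it is the same for all instances.

The following lemmas are proved in Appendices A.5–A.7.

**Lemma 5.** *Every instance satisfies part (i) of Theorem 2.*

**Lemma 6.** *For $n\ge n_0$ and $2\le\ell\le n$, there is a distribution $\nu$ on uniquely intersecting lists with the following property. Suppose player $g$ holds $X_g$, and the $\ell$ players share random coins and write at most $2^{n/4}$ bits on a blackboard. Then any output computed from the blackboard and the coins equals the common element with probability less than $2^{-n/2-1}$.*

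**Lemma 7.** *Draw the $J$ lists from $\nu$ and the tables uniformly, all independently. Fix a $w$-local algorithm with budget $T$ and a lock $j$. Conditional on entering lock $j$, the evaluation episode wins with probability at most $1/4$.*

By Lemma 7, the algorithm's value, averaged over the instance, is at most $JpH_0/4$. On some instance, its expected gap is therefore at least
$$\frac{JpH_0}4\ge\frac H{12}\min\Big\{1,\frac{Hn}{1024\,w\ell^2N}\Big\}.$$
This proves part (ii). ∎

### A.5 Proof of Lemma 5

Assumption 1 is immediate. Placing $b$ and $\sigma$ on a grid of spacing $\rho$ gives $\mathcal N_\rho(\mathcal Q_h)\le M(1+H/\rho)^2$.

**Completeness.** At step $H$, the backup of $0$ is the member of $\mathcal Q_H$ with $b=\sigma=0$. For $h<H$, take $f'\in\mathcal Q_{h+1}$ with parameters $(i,b,\sigma)$. Then $V_{f'}=\sigma z_i$ on triples. The backup of $f'$ on triples is:

- $\sigma Z_{h,i}$ at a copying step, or at a gate whose set contains $i$;
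- $(\sigma/2)Z_{h,i}$ at a gate whose set does not contain $i$;
- $H_0Z_{h,i^\star_j}$ at the exit of lock $j$;
- $0$ outside the locks.

At $\mathsf{idle}$, the backup is a convex combination of $b$ and $\sigma/2$. At $\mathsf{win}$ and $\mathsf{lose}$, it has the prescribed values. Hence it lies in $\mathcal Q_h$.

**Distributions of greedy policies.** Let $\pi$ be greedy for some $Q\in\mathcal Q$. Consider a gate at which $Q_h$ has parameters $(i,b,\sigma)$. Say that $\pi$ *protects* $i$ there if $\sigma>0$ and $i$ belongs to the gate's set. In that case $\pi$ plays $z_i\kappa_i$, and otherwise it plays $0$.

The key $\kappa$ is uniform and independent of $z$, because $y$ is. So a gate leaves the protected coordinate, if there is one, unchanged. It multiplies every other coordinate by an independent fair bit.

Fix a step $h$ of lock $j$ and condition on entering that lock. By induction over the steps, the variables $Z_{h,i}(s_h,a_h)$, $i\in[M]$, are independent Bernoulli variables with means $\alpha^\pi_i\le1/2$. An index $i\ne i^\star_j$ can be protected at no more than one gate. For such $i$, any two greedy policies satisfy $\alpha^\pi_i\le2\alpha^{\pi'}_i$.

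Call $\alpha^\pi_{i^\star_j}\in\{2^{-1},\dots,2^{-\ell-1}\}$ the *type* of $\pi$ at step $h$. At steps outside the locks, give all policies the same type. We claim that for greedy $\pi,\pi'$ of the same type at step $h$, and for any $f,f''\in\mathcal Q_h$,
$$\mathbb E_\pi[(f-f'')^2]\le4\,\mathbb E_{\pi'}[(f-f'')^2].\tag{7}$$

The difference $f-f''$ vanishes at $\mathsf{win}$ and $\mathsf{lose}$, and does not depend on the action at $\mathsf{idle}$. The probabilities of being at $\mathsf{idle}$ and of being in the lock do not depend on the policy. It remains to compare second moments inside the lock, where the difference is $\sigma Z_{h,i}-\sigma'Z_{h,i'}$.

If $i=i'$, the second moment is $(\sigma-\sigma')^2\alpha_i$. If $i\ne i'$, it is
$$\sigma^2\alpha_i+\sigma'^2\alpha_{i'}-2\sigma\sigma'\alpha_i\alpha_{i'}.$$
Because $\alpha_i,\alpha_{i'}\le1/2$, this lies between $\frac12(\sigma^2\alpha_i+\sigma'^2\alpha_{i'})$ and $\sigma^2\alpha_i+\sigma'^2\alpha_{i'}$. All means under $\pi$ and $\pi'$ agree within a factor $2$, so (7) follows.

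**Eluder coefficient.** Take any sequence $Q^1,\dots,Q^K$. Since $\pi^k$ is greedy, telescoping gives
$$V_{Q^k_1}(s_1)-V^{\pi^k}=\sum_h\mathbb E_{\pi^k}[e^k_h].$$
There are at most $\Gamma=H(\ell+1)$ pairs of a step and a type. Let $v_{k,h}$ count the rounds $k'<k$ whose policy has the same type as $\pi^k$ at step $h$. Call round $k$ *early* if $v_{k,h}<\lceil\varepsilon'K/\Gamma\rceil$ for some $h$.

The number of early rounds is at most $\min\{K,\Gamma+\varepsilon'K\}\le\sqrt{\Gamma K}+\varepsilon'K$. Each contributes at most $H$ to the sum in Assumption 3.

For the remaining rounds, completeness and (7) give $(\mathbb E_{\pi^k}e^k_h)^2\le4S_{k,h}/v_{k,h}$. Within one step and type, the counts $v_{k,h}$ are distinct. Hence, over these rounds,
$$\sum_{k,h}1/v_{k,h}\le\Gamma\big(1+\log(\Gamma/\varepsilon')\big).$$
Put $d=H\Gamma+4\Gamma(1+\log(\Gamma/\varepsilon'))$ and $S=\sum_{k,h}S_{k,h}$. By the Cauchy–Schwarz inequality,
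$$\sum_k\big(V_{Q^k_1}(s_1)-V^{\pi^k}\big)\le\sqrt{dS}+\sqrt{dHK}+\varepsilon'HK.$$
Finally, $\sqrt{dS}\le\mu S/2+d/(2\mu)$ for every $\mu>0$, and $\Gamma\le H^2$. This gives Assumption 3 with the stated bound. ∎

### A.6 Proof of Lemma 6

Let $\alpha=2^{-n/2-1}$, and suppose that no such $\nu$ exists. Apply the minimax theorem to the finite game between lists and deterministic protocols of length at most $2^{n/4}$. It gives a public-coin protocol that finds the common element with probability at least $\alpha$ on every uniquely intersecting list.

Run this protocol $\lceil3/\alpha\rceil$ times independently. After each run, every player announces whether the output belongs to their set. Accept if some output belongs to all sets.

This procedure never accepts pairwise disjoint sets. It accepts a uniquely intersecting list with probability at least $1-e^{-3}>19/20$. It writes $\lceil3/\alpha\rceil(2^{n/4}+\ell)=O(2^{3n/4})$ bits. Lemma 9 requires $\Omega(2^n/n^2)-O(n)$ bits, a contradiction for large $n_0$. ∎

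### A.7 Proof of Lemma 7

We may generate each episode by first drawing the lock it will enter, if any. This draw is independent of everything else. Conditioning therefore amounts to forcing the evaluation episode into lock $j$, and we do so throughout. Write $X_g=X_{j,g}$ and $i^\star=i^\star_j$.

Let $E_0$ be the event that at most $n/(8(\ell+1))$ demonstrations enter lock $j$. By Markov's inequality and the choice of $p$, $\Pr(E_0^c)\le1/4$. The evaluation episode can win only if its initial $z_{i^\star}$ is $1$. This is a fair bit independent of the demonstrations, so $\Pr(\text{win},E_0^c)\le1/8$.

Say that a run of the algorithm *succeeds* if any of its at most $T+1$ episodes wins through lock $j$. It suffices to show $\Pr(\text{success},E_0)\le1/8$. Suppose otherwise. We construct a protocol that contradicts Lemma 6, using
$$8(T+1)\le2^{\ell/8},\qquad2n\le\ell m\le3n.\tag{8}$$

**Step 1: repeated successes identify $i^\star$.** Draw the instance and the demonstrations once. Run the algorithm $m$ times on them, with independent coins and episodes. Stop each run at the exit of its first winning episode through lock $j$. By Jensen's inequality, with probability at least $8^{-m}$, the event $E_0$ holds and all runs succeed.

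Say that $i$ *survives* an episode if the episode enters lock $j$ and $z_i=1$ at the exit. An index $i\ne i^\star$ is missing from at least $\ell-1$ of the sets. To survive, it needs its initial bit and at least $\ell-1$ fresh bits $\xi_i$ to equal $1$. This has probability at most $2^{-\ell}$, whatever the learner does.

Given the instance and the demonstrations, the runs are independent. So the probability that some $i\ne i^\star$ survives an episode in every run is at most
$$M\big((T+1)2^{-\ell}\big)^m\le8^{-m}2^{n-7\ell m/8}\le8^{-m}/4.$$
The experiment draws at most $H(N+m(T+1))$ tags. By the choice of $U$, two of them coincide with probability at most $8^{-m}/4$.

Let $G$ be the event that $E_0$ holds, all runs succeed, no $i\ne i^\star$ survives an episode in every run, and all tags are distinct. Then $\Pr(G)\ge8^{-m}/2$.

**Step 2: removing the sets from the gate dynamics.** Modify the experiment at the gates of lock $j$ by using $z'_i=z_i\mathbf 1\{a=\kappa_i\}$ for *all* $i$, in both the demonstrations and the runs. Leave the classes $\mathcal Q_h$ unchanged.

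For $i\notin X_g$, the entries $F_{j,g}(x)_i$ are independent fair bits. They affect neither the expert's action rule nor any class $\mathcal Q_h$. In the modified experiment, such an entry is read only in a transition out of a state with tag $x$, after the action is chosen.

Until a tag repeats, the bits $\mathbf 1\{a=\kappa_i\}$ for $i\notin X_g$ are therefore fresh independent fair bits, just like the $\xi_i$. The two experiments can be coupled to agree until the first repeated tag. In particular, $G$ has the same probability in both.

**Step 3: simulation by the players.** Give $X_g$ to player $g$. Use the public coins to draw all tables, the lists of the other locks, and all randomness of the episodes and of the algorithm. Given these coins, the modified experiment depends on $(X_g)_g$ in only three ways.

(a) *Answers to queries.* A query's interval contains at most one gate of lock $j$. A single player therefore knows all the classes in it and can write the answer.

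(b) *Demonstrations that enter lock $j$.* Each is determined by the expert's $\ell$ gate actions and by the outcome at the exit, which together take $\ell+1$ bits.

(c) *Outcomes of the learner's episodes in lock $j$.* In a successful stopped run, these are determined by the index of the first winning episode.

The players guess the bits in (b) and the $m$ indices in (c) uniformly, using further public coins. They simulate the experiment according to these guesses and write the answers in (a). They output the least index that survives all $m$ guessed episodes. If a guessed episode does not occur, or if there is no such index, they output $1$.

This protocol writes at most $mT\le3n2^{n/8}\le2^{n/4}$ bits, for large $n_0$.

The guesses are independent of the modified experiment. On $G$, there are at most $n/8$ bits in (b), so all guesses are correct with probability at least $2^{-n/8}(T+1)^{-m}$. When they are correct, the simulation reproduces the experiment and the output is $i^\star$. By (8), the protocol succeeds with probability at least
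$$\tfrac12\,2^{-n/8}\big(8(T+1)\big)^{-m}\ge\tfrac12\,2^{-n/8-3n/8}=2^{-n/2-1}.$$
This contradicts Lemma 6. ∎

### A.8 Technical Lemmas

**Lemma 8.** *Let $(u_i,v_i)_{i\le k}$ be adapted to a filtration, with $|u_i|\le H$ and $|v_i|\le8H$. Put $\Delta_i=u_iv_i$, and let $\mathbb E_{i-1}$ denote conditional expectation given the past. With probability at least $1-\delta'$,*
$$\Big|\sum_i(\Delta_i-\mathbb E_{i-1}\Delta_i)\Big|\le\frac12\sum_i\mathbb E_{i-1}u_i^2+128H^2\log\frac2{\delta'}.$$

*Proof.* We use Freedman's inequality in the form given in [1]. For martingale differences with $|W_i|\le R$ and a fixed $\eta\in(0,1/R]$, it states that
$$\sum_iW_i\le\eta\sum_i\mathbb E_{i-1}W_i^2+\log(1/\delta'')/\eta$$
with probability at least $1-\delta''$. Apply it to $W_i=\pm(\Delta_i-\mathbb E_{i-1}\Delta_i)$ with $R=16H^2$, $\eta=1/(128H^2)$ and $\delta''=\delta'/2$. Then use $\mathbb E_{i-1}W_i^2\le64H^2\,\mathbb E_{i-1}u_i^2$. ∎

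**Lemma 9 (Multiparty set disjointness [3, 16]).** *Suppose each of $\ell\ge2$ players holds a subset of $[M]$, and the sets are either pairwise disjoint or uniquely intersecting. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/20$ writes $\Omega(M/\ell^2)-O(\log(\ell M))$ bits in the worst case.*

The bound $\Omega(M/\ell^2)$ for private coins and error $1/10$ is proved in [3]. Newman's theorem [16] replaces public coins by private ones at a cost of $O(\log(\ell M))$ bits and $1/20$ in error.
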